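# How much imbalance do exact confidence intervals for the average causal effect on a binary outcome tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigdon and Hudgens (2015) obtain an exact confidence interval for the average causal effect on a binary outcome by inverting randomization tests, and Li and Ding (2016) give a faster algorithm. For groups of equal size, Li and Ding prove that the two intervals agree and that the inverted tests leave no holes. For unequal groups they report agreement in all their numerical studies. We show that the agreement fails. The 95% intervals can differ with 10 treated and 12 control units. At every level outside a countable set, they differ in infinitely many experiments whose group sizes differ by two. For significance levels bounded away from zero, the discrepancy is $O(1/m)$, where $m$ is the smaller group size, and this order is attained. The absence of holes has a sharp threshold in the sample size $n$. For significance levels bounded away from zero and one, and any fixed $\gamma<1$, no data produce a hole when $n$ is large and the group sizes differ by at most $\gamma\sqrt n$. This is false for every $\gamma>1$, even at levels arbitrarily close to $0.05$. The proofs are in the Supplementary Material.

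**Keywords**: Completely randomized experiment; counterexample; potential outcome; randomization test; unbalanced design

## 1. Notation and framework

We follow the notation of Li and Ding (2016). A simple random sample of $m$ out of $n$ units receives treatment, and the other $k=n-m$ units receive control. We assume $m\le k$ and call $d=k-m$ the imbalance. Unit $j$ has binary potential outcomes $(y_j(1),y_j(0))$, which we call its type. The potential table $\boldsymbol N=(N_{11},N_{10},N_{01},N_{00})$ counts the four types, with margins $N_{1+}=N_{11}+N_{10}$ and $N_{+1}=N_{11}+N_{01}$. The average causal effect is $\tau=t/n$, where $t=t(\boldsymbol N)=N_{10}-N_{01}$.

The observed table $\boldsymbol n=(n_{11},n_{10},n_{01},n_{00})$ counts units by assignment and then by outcome, and $\hat\tau^{\rm obs}=n_{11}/m-n_{01}/k$. A potential table is compatible if some imputation of the missing outcomes produces it. Every potential table, compatible or not, has the $p$-value
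$$p_2(\boldsymbol N)=P_{\boldsymbol N}\big(|\hat\tau-\tau|\ge|\hat\tau^{\rm obs}-\tau|\big).$$
The exact $1-\alpha$ confidence set for $n\tau$ is
$$\mathcal C=\{t(\boldsymbol N):\boldsymbol N\text{ is compatible and }p_2(\boldsymbol N)\ge\alpha\}.$$
Rigdon and Hudgens (2015) report $[\min\mathcal C,\max\mathcal C]$. We say that $\mathcal C$ has a *hole* if it omits an integer in this interval.

The algorithm in Section 3 of Li and Ding (2016) uses $O(n^2)$ tests. It retains a compatible $\boldsymbol N$ if, for some integer $j\ge0$, either

- $\tau(\boldsymbol N)\le\hat\tau^{\rm obs}$, and $\boldsymbol N-j(0,1,0,-1)$ is a potential table with $p_2\ge\alpha$; or
- $\tau(\boldsymbol N)\ge\hat\tau^{\rm obs}$, and $\boldsymbol N+j(1,0,-1,0)$ is a potential table with $p_2\ge\alpha$.

The first rule restates their condition $N_{10}\ge\underline N_{10}(N_{11},N_{01})$. The second is the first with the outcome labels switched. Let $t_L$ and $t_U$ be the smallest and largest retained values of $t$. Because $\mathcal C\subset[t_L,t_U]$, their interval is always valid.

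When $d=0$, Li and Ding prove that $[t_L,t_U]$ equals the Rigdon–Hudgens interval and that $\mathcal C$ has no hole. We ask how far each conclusion extends to $d>0$. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha/2)$.

## 2. Confidence intervals that do not coincide

Li and Ding (2016) found that the two intervals agree at three conventional levels for every observed table with $n=24$, including very unbalanced ones. Aronow, Chang and Lopatto (2023) later computed the Rigdon–Hudgens interval by other algorithms, with $O(n\log n)$ tests for equal groups and $O(n^2)$ tests in general. To our knowledge, it has remained open whether the Li–Ding interval always agrees with it.

### 2.1 Group sizes that differ by two

**Theorem 1.** Fix $\alpha\in(0,1)$, and consider designs with $d=2$ and $n\equiv2\pmod4$.

(1) There are observed tables and levels $\alpha_n\to\alpha$ such that, for all large $n$, we have $t_U\ge-1$ while every element of $\mathcal C$ is at most $-2$.

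(2) If $z^2$ is irrational, the same holds at level exactly $\alpha$ for infinitely many $n$.

Part (2) excludes only countably many levels. Example 1 below treats $\alpha=0.05$ directly. The cause of the discrepancy is an incompatible table with no individual effects and one more success than was observed. Its $p$-value exceeds that of every compatible table with $t\ge-1$, and the algorithm passes its acceptance to a compatible neighbor. We do not settle the case $d=1$.

### 2.2 The size of the discrepancy

**Theorem 2.**

(1) For every $\alpha_0>0$ there is a constant $\Gamma$ with the following property. For all designs, observed tables and levels $\alpha\ge\alpha_0$, the set $\mathcal C$ contains every integer $t$ with $t_L+\Gamma n/m\le t\le t_U-\Gamma n/m$.

(2) Let $m=12$ and let $n$ be a multiple of $24$. There are observed tables and levels $\alpha_n\to0.0491\ldots$ such that, for all large $n$, every element of $\mathcal C$ is at most $t_U-n/24+20$.

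On the scale of $\tau$, part (1) bounds both the excess length of the Li–Ding interval and the width of any hole by $O(1/m)$. The excess length attains this order when $m\sim n/2$, by Theorem 1, and when $m=12$, by part (2). In the latter case it does not vanish as $n\to\infty$.

## 3. Confidence sets with holes

Two-sided tests for one-parameter discrete families can give disconnected confidence sets (Vos and Hudson 2008; Thulin and Zwanzig 2017). A hole in $\mathcal C$ requires more, because a whole two-parameter family of compatible tables must be rejected. Holes are known to be impossible under balanced complete randomization (Li and Ding 2016) and under the balanced Bernoulli design (Zhang 2026). The next theorem locates the imbalance at which they appear.

**Theorem 3.**

(1) Fix $\gamma<1$ and $0<\alpha_0\le\alpha_1<1$. If $n$ is sufficiently large and $d\le\gamma\sqrt n$, then $\mathcal C$ has no hole for any observed table and any $\alpha\in[\alpha_0,\alpha_1]$.

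(2) Consider designs with $\liminf d/\sqrt n>1$ and $d=o(n)$. Suppose that $0<\alpha\le0.014$, or that $0<\alpha\le0.083$ and $d$ divides $n$. Then there are observed tables and levels $\alpha_n\to\alpha$ for which $\mathcal C$ has a hole for all large $n$.

Under the conditions of part (1), bisection in $t$ finds the confidence limits once one element of $\mathcal C$ is known.

The threshold has a simple explanation. As $t$ moves toward the estimate, the cutoff in the opposite tail fails to reach a new integer once in about $n/d$ steps, and the $p$-value can then fall. Another compatible table may make up the loss through a larger variance. In the critical tables, this gains a multiple of $n/d^2$ in mean squared deviation, while the accompanying shift of the mean loses the same multiple of $1$.

## 4. Numerical examples

All three examples use $\alpha=0.05$ and are verified in Section A.3.

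**Example 1.** For $\boldsymbol n=(0,10,5,7)$, the Rigdon–Hudgens upper limit for $n\tau$ is $-2$, whereas $t_U\ge-1$. Here $n=22$.

**Example 2.** For $\boldsymbol n=(0,12,274,674)$, the Rigdon–Hudgens upper limit is at most $-32$, whereas $t_U\ge-12$.

**Example 3.** Let $m=0.45n$ and $\boldsymbol n=(m-1,1,0,k)$. For all large multiples $n$ of $20$, the set $\mathcal C$ contains $n-10$ and $n-2$ but not $n-9$.

## References

Aronow, P. M., Chang, H. and Lopatto, P. (2023). Fast computation of exact confidence intervals for randomized experiments with binary outcomes. arXiv:2305.09906.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8, 745–764.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Höglund, T. (1978). Sampling from a finite population: a remainder term estimate. *Scand. J. Statist.* 5, 69–71.

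Lebowitz, J. L., Pittel, B., Ruelle, D. and Speer, E. R. (2016). Central limit theorems, Lee–Yang zeros, and graph-counting polynomials. *J. Combin. Theory A* 141, 147–183.

Li, X. and Ding, P. (2016). Exact confidence intervals for the average causal effect on a binary outcome. *Stat. Med.* 35, 957–960. arXiv:1509.07138.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory A* 77, 279–303.

Rigdon, J. and Hudgens, M. G. (2015). Randomization inference for treatment effects on a binary outcome. *Stat. Med.* 34, 924–935.

Thulin, M. and Zwanzig, S. (2017). Exact confidence intervals and hypothesis tests for parameters of discrete distributions. *Bernoulli* 23, 479–502.

Vos, P. W. and Hudson, S. (2008). Problems with binomial two-sided tests and the associated confidence intervals. *Aust. N. Z. J. Stat.* 50, 81–89.

Zhang, P. (2026). Fast algorithms for exact confidence intervals in randomized experiments with binary outcomes. arXiv:2602.20498.

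# Supplementary material

Section A.1 collects approximations to randomization distributions, Section A.2 proves the theorems, and Section A.3 verifies the examples. We write
$$q=\frac mn,\quad \rho=\frac mk,\quad \varepsilon=\frac dn=1-2q,\quad \eta=\frac dk=1-\rho,\quad \kappa=\frac{mk}{n(n-1)}.$$

Under a random assignment, let $Z_j$ indicate that unit $j$ is treated. Let $X$ and $C$ count the successes in the treated and control groups, and put $B=N_{+1}-C$. Then
$$S=X+\rho B=m\hat\tau+\rho N_{+1}$$
is the sum of the weights $w_j=y_j(1)+\rho y_j(0)$ over the treated units. An assignment is *extreme* if it is counted in $p_2(\boldsymbol N)$.

A *move* changes one potential outcome so as to raise $t$ by one. We use two facts from Li and Ding (2016, Lemmas A.3 and A.9), together with their versions with the outcome labels switched.

**(F1)** If $t+1\le n\hat\tau^{\rm obs}$, changing one $y_j(0)$ from $1$ to $0$ does not decrease $p_2$.

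**(F2)** A compatible table with $t<n\hat\tau^{\rm obs}$ admits a move that changes only an unobserved outcome.

## A.1 Approximations to randomization distributions

Let $Y=\sum_jZ_ja_j$, where the $a_j$ lie in an interval of length two. Put $P_r=\sum_j(a_j-\bar a)^r$, so that $Y$ has variance $\sigma^2=\kappa P_2$. We use three standard facts.

**(F3)** The distribution function of $(Y-EY)/\sigma$ is within $O(1/\sigma)$ of $\Phi$, with an absolute constant (Höglund 1978).

**(F4)** A hypergeometric variable is distributed as a sum of independent Bernoulli variables. Any such sum, with mean $\mu$ and variance $\sigma^2$, has point probabilities $\sigma^{-1}\phi\{(i-\mu)/\sigma\}+O(\sigma^{-2})$, uniformly in $i$ (see Pitman 1997).

**(F5)** Write the third and fourth cumulants of $Y$ as $\lambda_3\sigma^2$ and $\lambda_4\sigma^2$. Then $\lambda_3=O(|n-2m|/n)$. If $n\to\infty$ and $q\to1/2$, then $\lambda_4=-P_4/(2P_2)+o(1)$.

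For (F5), let $\pi_r$ be the probability that $r$ given units are all treated. The two cumulants are $(\pi_1-3\pi_2+2\pi_3)P_3$ and
$$(\pi_1-7\pi_2+12\pi_3-6\pi_4)P_4+3\{\pi_2-2\pi_3+\pi_4-(\pi_1-\pi_2)^2\}P_2^2.$$
The three coefficients are $\kappa(n-2m)/(n-2)$, $-1/8+o(1)$ and $o(1/n)$.

Let $\Psi_b(v,\delta)$ be the probability that a normal variable with mean $\delta$ and variance $v$ lies in $[-b,b]$, and let $\Psi_b(v)=\Psi_b(v,0)$. With $\zeta=b/\sqrt v$,
$$\Psi_b'(v)=-\zeta\phi(\zeta)/v,\qquad \partial_\delta^2\Psi_b=2\,\partial_v\Psi_b .$$
In particular, $\Psi_b(v,\delta)=\Psi_b(v+\delta^2)+O(v^{-2})$ for bounded $\delta$.

**Lemma A.1.** Suppose that all $a_j\in\{-1,0,1\}$ and $\sigma\to\infty$. Suppose that, given the assignments of some fixed and possibly empty set of units, $Y$ is always a shifted hypergeometric variable with variance at least $\beta\sigma^2$, for a constant $\beta>0$. Let $I$ consist of $h=O(\sigma)$ consecutive integers with midpoint $EY-\delta$. Then
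$$P(Y\in I)=\Psi_{h/2}(\sigma^2,\delta)+\frac{Q(h/\sigma,\lambda_4)}{\sigma^2}+O\Big\{\frac{h(1+|\delta|)(|\lambda_3|+\sigma^{-1})}{\sigma^3}\Big\}.$$
Here $\lambda_3$ and $\lambda_4$ are bounded, $Q$ is a fixed continuous function, and $Q(b,\lambda_4)=O(b)$.

*Proof.* The generating function $E\zeta^Y$ is proportional to the $(n-m)$th derivative of $\prod_j(u+\zeta^{a_j})$ at $u=0$. By the Gauss–Lucas theorem it does not vanish when $\operatorname{Re}\zeta>0$. Up to a power of $\zeta$, it is therefore a product of linear and quadratic polynomials with nonnegative coefficients; this factorization is used by Lebowitz et al. (2016). Thus $Y$ is a shifted sum of independent $\{0,1,2\}$-valued variables.

It follows that $\lambda_3$ and $\lambda_4$ are bounded, and that near zero the characteristic function $\chi$ of $Y-EY$ satisfies
$$\log\chi(\omega)=\sigma^2\{-\omega^2/2-i\lambda_3\omega^3/6+\lambda_4\omega^4/24+O(|\omega|^5)\}.$$
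Conditioning and (F4) give $|\chi(\omega)|\le\exp\{-2\beta\sigma^2\sin^2(\omega/2)\}$. Hence the range $|\omega|>\sigma^{-3/4}$ is negligible in the inversion formula
$$P(Y\in I)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\{\chi(\omega)e^{i\omega\delta}\}\frac{\sin(h\omega/2)}{\sin(\omega/2)}\,d\omega .$$
On the remaining range the integrand is $2\omega^{-1}\sin(h\omega/2)e^{-\sigma^2\omega^2/2}$ times
$$\Big(1+\frac{\omega^2+\lambda_4\sigma^2\omega^4}{24}\Big)\cos\omega\delta+\frac{\lambda_3\sigma^2\omega^3}6\sin\omega\delta+O\Big\{\Big(\frac{\lambda_3^2}{\sigma^2}+\frac1{\sigma^3}\Big)(1+|\sigma\omega|^9)\Big\}.$$
The leading term $\cos\omega\delta$ yields $\Psi_{h/2}(\sigma^2,\delta)$. In the other terms, bound $|\sin\omega\delta|$ and $|1-\cos\omega\delta|$ by $|\omega\delta|$, and bound $|2\omega^{-1}\sin(h\omega/2)|$ by $h$. This gives the result with
$$Q(b,\lambda)=\frac1{24\pi}\int_{-\infty}^\infty e^{-x^2/2}(x+\lambda x^3)\sin(bx/2)\,dx.\qquad\square$$

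## A.2 Proof of the theorems

### Proof of Theorem 1

Write $n=4a-2$, so that $m=2a-2$, $k=2a$ and $\varepsilon=1/(2a-1)$. Choose integers $h\equiv a\pmod2$ with $h/\sqrt{3a/4}\to z$, and take
$$n_{11}=(a-h)/2-1,\qquad n_{01}=(a+h)/2.$$
Put $V=X-C$ and $W=X+C-a$. Then $V\equiv W+h\pmod 2$, and
$$m\hat\tau=\{1-1/(2a)\}(V+\varepsilon W)+1/2.$$
The observed values are $V=-h-1$ and $W=-1$. For a table with $t\ge-1$, an assignment is therefore not extreme exactly when
$$-h-1-\varepsilon<V+\varepsilon W<h+t(1-\varepsilon^2).\tag{A.1}$$
With $y=N_{10}+N_{01}$ and $M=2N_{11}+y$, we have
$$EV=t/2-M/n,\qquad \operatorname{Var}V=\kappa\{2N_{11}+n/4-(M-n/2)^2/n\}.\tag{A.2}$$

*Step 1: the incompatible table.* Let $\boldsymbol N^*=(a,0,0,n-a)$ and $p^*=p_2(\boldsymbol N^*)$. The table $(a-1,0,1,n-a)$ is compatible, so $t_U\ge-1$ at every level not exceeding $p^*$.

Under $\boldsymbol N^*$ we have $W=0$, and (A.1) says that $V\in\{-h,-h+2,\dots,h-2\}$. This set has $h$ points and midpoint $-1$, while $EV\to-1/2$. Let $v^*$ be the variance of $V$ under $\boldsymbol N^*$; by (A.2), $v^*-3a/4$ converges. Put $c_n=z\phi(z)/v^*$. Lemma A.1 applied to $X$, with (F5), gives
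$$1-p^*=\Psi_h(v^*)-c_n/4+Q_0/n+o(1/n),\tag{A.3}$$
where $Q_0$ depends only on $z$.

We claim that, for large $n$,
$$p_2(\boldsymbol N)\le p^*-0.04\,c_n\quad\text{for every compatible }\boldsymbol N\text{ with }t\ge-1.\tag{A.4}$$

*Step 2: reduction.* Suppose that a sequence of tables violates (A.4). By (F1) with labels switched, we may raise $y_j(0)$ for treated units until either $t=-1$ or $N_{+1}\ge m$. Compatibility gives $r=a-N_{11}\ge1$, and (A.2) gives
$$\Lambda:=v^*-\operatorname{Var}V=\kappa\big[2r+\{(y+1-2r)^2-1\}/n\big].$$
We have $\liminf p_2(\boldsymbol N)\ge\alpha$, $m(\tau-\hat\tau^{\rm obs})\ge h-O(1)$ and $\operatorname{Var}S=\operatorname{Var}V+O(1)$. Chebyshev's inequality and (F3) then force $\Lambda=o(n)$.

Hence $r$ and $y$ are $o(n)$. This gives $N_{+1}<m$, so $t=-1$ and $y$ is odd. We also have $\Lambda\ge\{1/2+o(1)\}r$ and $y^2/n=O(\Lambda)$.

*Step 3: conditioning.* Condition on the assignments of the $y$ units of types $(1,0)$ and $(0,1)$, and let $G$ of them be treated. This fixes $W$, and $|W|\le y+r=o(n)$. Moreover $V=2H+G-N_{+1}$, where $H$, the number of treated units of type $(1,1)$, is conditionally hypergeometric.

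Let $g=\operatorname{sign}(W)$ if $W$ is odd, and $g=0$ if $W$ is even. Checking the three values of $g$ in (A.1) shows that the $h$ points
$$-h-g,\ -h-g+2,\ \dots,\ h-g-2$$
have the parity of $V$ and are not extreme. Their midpoint is $-1-g$.

Put $\theta=N_{11}/(n-y)\to1/4$ and $\xi=(1-2\theta)(G-EG)$. Then $E(V\mid G)=EV+\xi$, where $EV\to-1$. Also
$$\operatorname{Var}(V\mid G)=v_0\Big\{1-\frac{(2G-y+2)^2}{(n-y)^2}\Big\},\qquad v_0=\frac{\theta(1-\theta)(n-y)^2}{n-y-1}.$$
Since $E(2G-y+2)^2=O(y)$, we have $v_0+E\xi^2=\operatorname{Var}V+o(1)$.

Apply Lemma A.1 to $H$. By (F5), $\lambda_3=O(|2G-y+2|/n)$, and $\lambda_4$ tends uniformly to the same limit as in Step 1. The expected error is $O(y^{1/2}n^{-3/2}+yn^{-2})=o(1/n)$. Replacing the conditional variance by $v_0$ costs $O(y/n^2)$. With $F=\Psi_h(v_0,\cdot)$ and $\tilde g=g+EV+1$, we obtain
$$1-p_2(\boldsymbol N)\ge EF(\xi+\tilde g)+Q_0/n+o(1/n).$$

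The function $F$ is even, and its $j$th derivative is $O(n^{-j/2})$. Therefore
$$F(\xi+\tilde g)=F(\xi)+F''(0)(\xi\tilde g+\tilde g^2/2)+O\{(1+|\xi|^3)/n^2\},\qquad F''(0)\sim-2c_n.$$
By (F4), $E\xi^4=3(E\xi^2)^2+O(y)$ and $E\xi^6=O(y^3)$. Comparing Taylor expansions for $\xi$ and for a centered normal variable of equal variance gives
$$EF(\xi)=\Psi_h(v_0+E\xi^2)+O(y/n^2+y^3/n^3).$$
All the errors are $o(\Lambda/n)$ in expectation, because $y^2/n=O(\Lambda)$ and $y=o(n)$. Subtracting (A.3) yields
$$\frac{p^*-p_2(\boldsymbol N)}{c_n}\ge\Lambda+\frac14-\{1+o(1)\}\{Eg^2+2E(\xi g)\}+o(\Lambda).\tag{A.5}$$

*Step 4: the terms involving $g$.* The assignments of $y$ given units are within total variation distance $O(y/n)$ of independent Bernoulli$(q)$ variables (Diaconis and Freedman 1980). Since $q=1/2-1/n$, the same holds for fair coins. Under fair coins $W$ is odd with probability $1/2$, so $Eg^2\to1/2$.

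Truncate $G-y/2$ at $\pm y^{1/2}n^{1/8}$, using Hoeffding's (1963) inequality under both laws. Changing the law then changes $\operatorname{Cov}(G,g)$ by $O(y^{3/2}n^{-7/8})+o(1)=o(\Lambda)$.

Up to additive constants, $W$ is the sum of $y$ indicators: treatment for units of type $(1,0)$, and control for units of type $(0,1)$. The variable $G$ is the same sum with the second kind subtracted. Under fair coins these indicators are independent and identically distributed, and $N_{10}-N_{01}=-1$. Thus
$$\operatorname{Cov}_{\rm fair}(G,g)=-\operatorname{Cov}_{\rm fair}(W,g)/y,\qquad |\operatorname{Cov}_{\rm fair}(G,g)|\le(8y)^{-1/2}.$$
Since $2(1-2\theta)\to1$, the right side of (A.5) is at least
$$\{1/2+o(1)\}r-1/4-\operatorname{Cov}_{\rm fair}(G,g).$$
Its lower limit is at least:

- $3/4-8^{-1/2}$, if $r\ge2$;
- $1/4-24^{-1/2}>0.045$, if $r=1$ and $y\ge3$;
- $1/2$, if $r=y=1$, because then $g=W\in\{-1,0\}$ and the covariance is $-1/4$.

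This contradiction proves (A.4). Part (1) follows with $\alpha_n=p^*$.

*Step 5: the exact level.* When $3a/4-h^2/z^2$ is bounded, (A.3) gives
$$(p^*-\alpha)/c_n=3a/4-h^2/z^2+c'+o(1),$$
where $c'$ depends only on $z$. If $z^2$ is irrational, Weyl's theorem shows that $h^2/z^2$ is equidistributed modulo $3/2$ as $h$ runs over the even integers. Hence infinitely many pairs of even integers $(a,h)$ satisfy $3a/4-h^2/z^2+c'\in[0.01,0.03]$. For all large such pairs, $p^*-0.04c_n<\alpha<p^*$. Part (2) follows from (A.4). $\square$

### Proof of Theorem 2

(1) Let $\boldsymbol N$ be any potential table with $p_2(\boldsymbol N)\ge\alpha_0$. Let $\boldsymbol N'$ arise from it by $J\ge\Gamma/q$ moves, with $\tau(\boldsymbol N')\le\hat\tau^{\rm obs}$. We show that $p_2(\boldsymbol N')\ge p_2(\boldsymbol N)$.

Let $\sigma$ and $\sigma'$ be the standard deviations of $S$ under the two tables. Put $u=qJ$, $b=\alpha_0^{-1/2}$ and $\zeta=m\{\hat\tau^{\rm obs}-\tau(\boldsymbol N)\}/\sigma$. Chebyshev's inequality gives $u/\sigma\le\zeta\le b$. Taking $\Gamma\ge8b^2$ thus ensures $\sigma\ge8b$.

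Each move lowers $\sum_j(w_j-\bar w)^2$ by at most $4$, and $\kappa\le q$. Hence $\sigma'\ge\sigma-4u/\sigma\ge\sigma/2$, and the standardized deviation under $\boldsymbol N'$ satisfies
$$0\le\frac{\zeta\sigma-u}{\sigma'}\le\zeta-\frac{u(1-4\zeta/\sigma)}{\sigma-4u/\sigma}\le\zeta-\frac u{2\sigma}.$$
By (F3), $p_2(\boldsymbol N')-p_2(\boldsymbol N)\ge\{\phi(b)u-O(1)\}/\sigma$. This is positive when $\Gamma$ is large.

Now take $t$ as in the theorem. By symmetry assume $t\le n\hat\tau^{\rm obs}$. A compatible table at $t_L$ is reached by moves from a table with $p_2\ge\alpha$. By (F2) we can continue through compatible tables to $t$, which takes at least $\Gamma/q$ moves. Therefore $t\in\mathcal C$.

(2) Let $n=12\ell$, where $\ell\ge80$ is even, so that $\rho=1/(\ell-1)$. Put $K=7\ell/2+6$, $n_{11}=0$ and $n_{01}=K-12$. Write $b=N_{+1}-n_{01}$, which lies in $[0,12]$ for compatible tables. When $\tau\ge\hat\tau^{\rm obs}$, an assignment is extreme exactly when
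$$X+\rho B\le\rho b\qquad\text{or}\qquad X+\rho B\ge7+2t/\ell+\rho(b-5).\tag{A.6}$$
The first inequality forces $X=0$. Let $P_i$ denote the hypergeometric law of $X$ when $N_{1+}=i$, and put $\psi(i)=P_i(X=0)+P_i(X\ge7)$.

The table $(K,0,0,n-K)$ has $b=12$ and $B=X$, so its $p$-value is $\psi(K)$. The table $(K-12,0,12,n-K)$ is compatible. Thus $t_U\ge-12$ at every level not exceeding $\psi(K)$.

Consider a compatible table with $t\ge9-\ell/2$. Then $N_{1+}\ge3\ell+3$, and the second inequality in (A.6) forces $X\ge7$ because $B\le12$. Put $y=N_{1+}-K=t+b-12$.

If $y<0$, then $p_2\le\psi(N_{1+})$. We have $\psi(i+1)-\psi(i)=q\{f(6)-f(0)\}$, where $f$ is the hypergeometric mass function for $11$ draws from $n-1$ units with $i$ successes. The ratio $f(6)/f(0)$ increases with $i$, so $\psi$ attains its maximum over any interval at an endpoint.

If $y\ge0$, then $t\ge0$, and the second cutoff in (A.6) is at least $7+7\rho+2y/\ell$. Also $N_{01}\le N_{10}$, and $N_{10}\ge12$ because $N_{11}\le n_{01}$. For $y\le2$, it follows that
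$$E(B\mid X=7)\le7-12\Big(\frac7{N_{1+}}-\frac5{n-N_{1+}}\Big)<7.$$
An extreme assignment with $X=7$ needs $B\ge7$ if $y=0$, and $B\ge9$ if $y\in\{1,2\}$. We apply Markov's inequality in these cases. For $y\ge3$, we use that a value $X=v\ge7$ can be extreme only if $N_{1+}\le v\ell/2+8$. These observations and the stochastic ordering of $P_i$ give Table A.1.

**Table A.1.** Upper bounds on $p_2$, rounded to four decimals. For comparison, $\psi(K)=0.0502$ at $\ell=80$, and $\psi(K)\to0.0492$.

| Case | Bound | $\ell=80$ | $\ell\to\infty$ |
|---|---|---|---|
| $y<0$ | the larger of $\psi(3\ell+3)$ | 0.0441 | 0.0459 |
| | and $\psi(K-1)$ | 0.0498 | $<\psi(K)$ |
| $y=0$ | $\psi(K)-\frac{12}7\big(\frac7K-\frac5{n-K}\big)P_K(X=7)$ | 0.0494 | $<\psi(K)$ |
| $y=1,2$ | $P_K(X=0)+\frac79P_{K+2}(X=7)+P_{K+2}(X\ge8)$ | 0.0452 | 0.0436 |
| $y\ge3$ | $P_K(X=0)+\max_{8\le v\le12}P_{v\ell/2+8}(X\ge v)$ | 0.0352 | 0.0347 |

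The inequality $\psi(K-1)<\psi(K)$ holds for large $\ell$ because $f(6)/f(0)\to462(7/17)^6>1$. At level $\alpha_n=\psi(K)$, every element of $\mathcal C$ is therefore at most $8-\ell/2\le t_U-n/24+20$. $\square$

### Proof of Theorem 3

We begin with notation used in both parts. Let $T=m-X+C$, so that $m(1-\hat\tau)=T-\eta C$. A unit of type $(0,0)$ contributes $Z_j$ to $T$, and a unit of type $(1,1)$ contributes $1-Z_j$. Types $(0,1)$ and $(1,0)$ contribute $1$ and $0$.

Suppose that $n_{01}=0$, that $\boldsymbol N=(0,n-s,0,s)$ has $t+1\le n\hat\tau^{\rm obs}$, and that some integer $u$ satisfies
$$u-\varepsilon<2qs-n_{10}\le u.\tag{A.7}$$
Let $I=\{n_{10}+1,\dots,u-1\}$, with $h$ elements and midpoint $qs+O(\varepsilon)$. Then $p_2(\boldsymbol N)=P(T\notin I)$.

For any table at $t+1$, an assignment is not extreme exactly when $n_{10}<T-\eta C<2q(s-1)-n_{10}$. The last bound lies in $(u-1,u-1+\varepsilon]$. Hence
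$$\text{an assignment with }\eta C\le1-\varepsilon\text{ is extreme if and only if }T\notin I.\tag{A.8}$$
If this table has $N_{+1}=j$ and $N_{01}=y$, then
$$ET=q(s-1)+\varepsilon j,\qquad \operatorname{Var}T=\kappa\{s-1-2y-(s-1-2j)^2/n\}.$$
Let $\Delta$ be the mean squared distance of $T$ from the midpoint of $I$ under this table, minus the same quantity under $\boldsymbol N$. If $\varepsilon\to0$ and $\varepsilon j$ is bounded,
$$\Delta=-\kappa(1+2y)+\kappa(2j+1)(2s-1-2j)/n+(q-\varepsilon j)^2+o(1).\tag{A.9}$$
We write $\boldsymbol N_j=(j,n-s+1,0,s-1-j)$ for the tables with $y=0$.

**Part (1).** Suppose that holes occur for infinitely many $n$. We pass to subsequences freely. After switching the outcome labels if necessary, there is $t\in\mathcal C$ with $t+1\notin\mathcal C$ and $D=n\hat\tau^{\rm obs}-t\ge1$. Fix an imputation whose table $\boldsymbol N$ is accepted at $t$. It suffices to find a compatible table at $t+1$ whose $p$-value is at least $p_2(\boldsymbol N)$, or tends to one.

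By (F1), no treated unit has $y_j(0)=1$. Thus $N_{+1}=n_{01}=:c$, and the observed value of $S$ is $n_{11}=ES+qD$. The inequalities $N_{10}\ge n_{11}>ES\ge q\rho c$ and the definition of $D$ give
$$c<3N_{10},\qquad N_{00}-N_{11}=n-t-2c=D+n_{10}/q-\eta c.\tag{A.10}$$

By (F2), some control unit $r$ has $y_r(1)=0$. Raising this outcome gives a compatible table $\boldsymbol N'$ at $t+1$. Put $L=n_{11}-2qD$. The assignments that are not extreme satisfy $L<S<n_{11}$ for $\boldsymbol N$, and $L+1-\varepsilon<S+Z_r<n_{11}$ for $\boldsymbol N'$. An assignment can therefore cease to be extreme only on the event
$$\mathcal L=\{Z_r=1,\ L-\varepsilon<S\le L\}.$$
So $P(\mathcal L)>0$, and in particular $d\ge1$. If $2qD>1$, every assignment in
$$\mathcal G=\{Z_r=1,\ n_{11}-1\le S<n_{11}\}$$
is extreme for $\boldsymbol N'$ but not for $\boldsymbol N$. There are three cases.

*Case 1: $c\ge1$ and $D\to\infty$.* Let $\sigma^2=\operatorname{Var}S$. By Chebyshev's inequality, $\sigma\to\infty$ and we may assume $qD/\sigma\to\zeta<\infty$. We first show that every half-open unit interval $J$ within bounded distance of $L$ or $n_{11}$ satisfies
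$$P(S\in J)=\{\phi(\zeta)+o(1)\}/\sigma.\tag{A.11}$$

Put $\mu=\min(N_{10},N_{00})+\min(N_{11},N_{01})$. If $N_{10}\le N_{00}$, then $\sigma^2=O(N_{10}+c)=O(\mu)$. Otherwise use $\sigma^2\le N_{00}+N_{11}+\eta^2n$, where $\eta^2n=O(1)$. By (A.10), $\rho N_{11}\le N_{00}+\eta N_{01}$, so either $N_{11}\le N_{01}$ or $N_{11}=O(N_{00})$. In all cases $\sigma^2=O(\mu)$.

Given $B$, the variable $X$ is a sum of two independent hypergeometric variables, one for each value of $y_j(0)$. Consider the stratum that contributes more to $\mu$. By Chebyshev's inequality, its treated fraction lies in $[1/4,3/4]$ with probability $1-O(\sigma^{-2})$. On that event $\operatorname{Var}(X\mid B)\ge\beta\sigma^2$, for a constant $\beta>0$.

Given $B$, the event $S\in J$ specifies exactly one integer value of $X$. By (F4), uniformly over half-open unit intervals with left endpoint $ES+\sigma x$,
$$\sigma P(S\in J)=f_n(x)+o(1),$$
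where $f_n$ is a mixture of normal densities with variances at least $\beta$. The functions $f_n$ have a common Lipschitz constant. By (F3), their integrals over bounded intervals converge to those of $\phi$. Hence $f_n\to\phi$ locally uniformly, which proves (A.11).

Fixing the assignments of boundedly many units changes $ES$ and $\mu$ by $O(1)$, and changes $\sigma$ by a factor $1+o(1)$. So (A.11) also holds conditionally on such assignments. In particular, $P(\mathcal G)\sim\phi(\zeta)/(2\sigma)$.

We next choose $r$ and two disjoint sets $E_1,E_2$ of other units, of equal size, whose total weights differ by $\eta$. If $N_{01}\le1$, then (A.10) gives $N_{00}-n_{10}\to\infty$, and we take $r$ of type $(0,0)$.

- If $N_{01}\ge1$, the sets are one unit of type $(1,0)$ and one of type $(0,1)$.
- If $N_{01}=0$, then $N_{11}=c\ge1$. Let $E_1$ contain two units of type $(1,0)$, and let $E_2$ contain one unit of type $(1,1)$ and one of type $(0,0)$.

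Enough units of type $(1,0)$ exist because $N_{10}\ge qD$.

Given $Z_r=1$, the at most $16$ assignments of $E_1\cup E_2$ are asymptotically equally likely. Under each, $\mathcal L$ has conditional probability at most $\{\phi(\zeta)+o(1)\}/\sigma$. Now compare the assignment treating only $E_1$ with the one treating only $E_2$. The sum over the remaining units has the same law under both. The event $\mathcal L$ confines that sum to two intervals of length $\varepsilon$, shifted by $\eta>\varepsilon$. These intervals are disjoint and lie in one unit interval. The two conditional probabilities therefore sum to at most $\{\phi(\zeta)+o(1)\}/\sigma$.

It follows that $P(\mathcal L)\le\{15/16+o(1)\}P(\mathcal G)$. Hence $p_2(\boldsymbol N')>p_2(\boldsymbol N)$.

*Case 2: $c\ge1$ and $D$ is bounded.* Every compatible table at $t+1$ has bounded $\operatorname{Var}S$, since otherwise (F3) makes its $p$-value tend to one. Apply this to $\boldsymbol N'$. All but $O(1)$ units of $\boldsymbol N$ must then lie in one of the classes $\{(1,1)\}$, $\{(0,0)\}$ and $\{(1,0),(0,1)\}$.

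The first class is excluded by (A.10). For the second, change $\lfloor n/8\rfloor$ treated units of $\boldsymbol N'$ from $(0,0)$ to $(0,1)$, and equally many controls from $(0,0)$ to $(1,0)$. This preserves compatibility and the effect but makes the variance unbounded. So the third class applies. If $N_{01}\to\infty$, change $\lfloor N_{01}/4\rfloor$ controls of type $(0,1)$, and equally many treated units of type $(1,0)$, to type $(1,1)$. This gives the same contradiction.

We may therefore assume that $N_{11}$, $N_{01}$, $N_{00}$ and $n_{10}$ are constant. Put $s=n-t=N_{11}+N_{00}+2N_{01}$ and $T_0=n_{10}+c$. Since $D\to s-2T_0$, we have $s\ge2T_0+1$. An assignment is not extreme for $\boldsymbol N$ exactly when
$$T_0-\eta c<T-\eta C<2qs-T_0+\eta c.$$
Let $R_i$ be Binomial$(i,1/2)$. Then $T$ converges in law to $N_{01}+R_{s-2N_{01}}$, which is symmetric about $s/2$. The event $\{T=T_0,\ C<c\}$ is not extreme. It has positive limiting probability, because $N_{01}\le T_0<s/2$ and $c\ge1$. Thus
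$$\limsup p_2(\boldsymbol N)<2P(N_{01}+R_{s-2N_{01}}\le T_0)\le2P(R_s\le T_0).$$
For the last inequality, add independent copies of $R_2-1$ one at a time. Adding one to a variable $R$ that is symmetric and unimodal about $s/2$ changes $P(R\le T_0)$ by $\{P(R=T_0+1)-P(R=T_0)\}/4\ge0$.

Now consider $(s-1-n_{10},\,n-s+1,\,0,\,n_{10})$, which is a compatible table at $t+1$. Under it, $T=T_0$ forces $C\ge c$. All assignments with $T\le T_0$ or $T\ge s-T_0$ are thus extreme for large $n$. The lower limit of its $p$-value is at least
$$P(R_{s-1}\le T_0)+P(R_{s-1}\le T_0-1)=2P(R_s\le T_0).$$
So its $p$-value eventually exceeds $p_2(\boldsymbol N)$.

*Case 3: $c=0$.* Here $\boldsymbol N=(0,n-s,0,s)$ with $0<s<n$, and $S=m-T$. The inequality $P(\mathcal L)>0$ gives (A.7). Equivalently, $\varepsilon s\in[i,i+\varepsilon)$ for an integer $i$, and necessarily $1\le i\le d-1$. Hence
$$s\ge1/\varepsilon,\qquad n-s>1/\varepsilon-1.$$
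So $\sigma^2=\operatorname{Var}_{\boldsymbol N}T\asymp\min(s,n-s)\to\infty$. Because $p_2(\boldsymbol N)\ge\alpha_0$ and $p_2(\boldsymbol N')<\alpha_1$, (F3) lets us assume that $h/\sigma$ has a finite positive limit.

Take $j=\lfloor1/(4\varepsilon)\rfloor$. The table $\boldsymbol N_j$ is compatible, because $j<q(n-s)<n_{11}$ and $s-1-j>s/2>n_{10}$. Since $\eta j\le1/2$, (A.8) gives $p_2(\boldsymbol N_j)=P_{\boldsymbol N_j}(T\notin I)$. By (A.9),
$$\Delta=\{1+o(1)\}\frac{j(s-j)}n-\frac3{16}+o(1)\ge\frac3{16}(\gamma^{-2}-1)+o(1).$$
Under $\boldsymbol N_j$, the variance of $T$ is of order $\sigma^2$. Lemma A.1 applies after conditioning on the $j\le n/4$ units of type $(1,1)$.

For both tables, $P(T\in I)$ equals $\Psi_{h/2}$ evaluated at the mean squared distance from the midpoint, plus a correction of order $\sigma^{-2}$. The two values of $\Psi_{h/2}$ differ by an amount of order $\Delta/\sigma^2$. If $\Delta\to\infty$, this already gives $p_2(\boldsymbol N_j)>p_2(\boldsymbol N)$.

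If $\Delta$ is bounded, then $s=O(\sqrt n)$, because $j\ge\sqrt n/4-1$ and $s-j\ge3s/4$. By (F5), both tables then have $\lambda_3\to0$ and $\lambda_4\to-1/2$. Their corrections agree up to $o(\sigma^{-2})$, and again $p_2(\boldsymbol N_j)>p_2(\boldsymbol N)$. This proves part (1).

**Part (2).** Let $s=\lceil n/d\rceil$, so that $s\to\infty$ and $s=O(\sqrt n)$. Choose an integer $x$ with $h=s-2-2x=z\sqrt s+O(1)$, and take
$$\boldsymbol n=(m-x,x,0,k),\qquad \boldsymbol N=(0,n-s,0,s),\qquad \alpha_n=p_2(\boldsymbol N).$$
Then (A.7) holds with $u=s-1-x$, and (F3) gives $\alpha_n\to\alpha$. The set $\mathcal C$ contains $n-s$.

For $s'=\lceil x/q\rceil<s-1$, the compatible table $(0,n-s',0,s')$ has $p$-value tending to one, so $n-s'\in\mathcal C$. It remains to exclude $n-s+1$. Suppose that, infinitely often, a compatible table there has $p_2\ge\alpha_n$. Write $j=N_{+1}$ and $y=N_{01}$ for this table.

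*Step 1: $y=0$ and $j=o(s)$.* Compatibility gives $j\le s-1-x$, so $\varepsilon j\le1/2+o(1)$. Thus $EC\le\{1/4+o(1)\}s$, whereas $(1-\varepsilon)/\eta\sim s/2$. By Hoeffding's inequality and (A.8), $p_2=P(T\notin I)+o(1/s)$. Formula (A.9) becomes
$$\Delta=-\{1/2+o(1)\}y-(1-n/d^2)\,\varepsilon j(1-\varepsilon j)+o(1).$$
Chebyshev's inequality and (F3) force $y=o(s)$. Lemma A.1 then applies after conditioning on the $j$ units whose control outcome is one, with $\lambda_3\to0$ and $\lambda_4\to-1/2$. As in Case 3, the inequality $p_2\ge p_2(\boldsymbol N)$ requires $\liminf\Delta\ge0$. Since $\limsup n/d^2<1$, we get $y=0$ and $j=o(s)$.

*Step 2: $p_2(\boldsymbol N_{i+1})<p_2(\boldsymbol N_i)$ for $0\le i<j$.* For these tables, (A.8) applies to every assignment. The two tables differ in one unit $r$, whose contribution to $T$ changes from $Z_r$ to $1-Z_r$.

Consider the other $s-2$ units of types $(0,0)$ and $(1,1)$. Let $T'$ and $C'$ be their contributions to $T$ and $C$. Exactly $T'+i-2C'$ of them are treated. Given their assignments, the mean of $1-2Z_r$ is
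$$\frac{d+(2T'-s+2)+2(i-2C')}{n-s+2}.$$
Let $A_+$ and $A_-$ be the indicators of $T'=u-1$ and $T'=x$, with means $P_+$ and $P_-$. On these two events, $2T'-s+2=\pm h$. The difference of the $p$-values is $E\{(1-2Z_r)(A_+-A_-)\}$, so
$$(n-s+2)\{p_2(\boldsymbol N_{i+1})-p_2(\boldsymbol N_i)\}=d(P_+-P_-)+h(P_++P_-)+2E\{(i-2C')(A_+-A_-)\}.$$

Conditioning on $C'$ and using (F4), the last term is $O\{(\sqrt i+\varepsilon i)/\sqrt s\}=o(1)$. Also $ET'=(s-2)/2-1/2+o(1)$ and $\sigma^2:=\operatorname{Var}T'\sim s/4$. Lemma A.1 for a single integer gives
$$P_\pm=\frac1\sigma\,\phi\Big(\frac{h\pm1}{2\sigma}\Big)+o(1/s).$$
Hence $P_+-P_-\sim-4z\phi(z)/s$ and $h(P_++P_-)\to4z\phi(z)$, uniformly in $i$. Since $d/s\sim d^2/n$ and $\liminf d^2/n>1$, the difference of the $p$-values is negative.

*Step 3: $p_2(\boldsymbol N_0)<p_2(\boldsymbol N)$.* This step is a hypergeometric analogue of the comparison in Propositions 6 and 7 of Thulin and Zwanzig (2017). We have
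$$p_2(\boldsymbol N)-p_2(\boldsymbol N_0)=q\{f(u-1)-f(x)\},\qquad f(i)=\binom{m-1}i\binom k{s-1-i}\Big/\binom{n-1}{s-1}.$$
Multiply the successive ratios $f(i)/f(i-1)$ over $I$, and use the symmetry $i\mapsto s-1-i$ of $I$. This gives
$$\log\frac{f(u-1)}{f(x)}=\sum_{i\in I}\psi(i),\qquad \psi(i)=\log\frac{(i+1)(m-i)}{i(k-i)}.$$
Put $\vartheta=s-n/d\in[0,1)$. At the midpoint $i_0=(s-1)/2$,
$$e^{\psi(i_0)}-1=-\frac{d\vartheta+s-1}{2i_0(k-i_0)}=-\frac2{s^2}\Big\{\vartheta+\frac n{d^2}+o(1)\Big\}.$$
Throughout the interval spanned by $I$, we have $\psi''=\{16+o(1)\}/s^3$. The mean of $(i-i_0)^2$ over $I$ is $(h^2-1)/12$. Therefore
$$\log\frac{f(u-1)}{f(x)}=\frac{2h}{s^2}\Big\{\frac{z^2}3-\vartheta-\frac n{d^2}+o(1)\Big\}.$$
If $\alpha\le0.014$, then $z^2>6$. If $\alpha\le0.083$ and $d$ divides $n$, then $z^2>3$ and $\vartheta=0$. In either case the right side is eventually positive.

The three steps contradict $p_2\ge\alpha_n$, which proves part (2). $\square$

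## A.3 More computational details

**Example 1.** There are $\binom{22}{10}=646646$ assignments, so acceptance requires at least $32333$ extreme ones. For $t\ge-2$, an assignment is extreme exactly when
$$6X-5C\le-25\qquad\text{or}\qquad6X-5C\ge25+60t/11.$$
For the table $(6,0,0,16)$ this means $X\in\{0,5,6\}$, which gives $8008+26208+1820=36036$ assignments. The algorithm therefore retains the compatible table $(5,0,1,16)$, and $t_U\ge-1$.

A compatible table with $t\ge0$ has $N_{+1}\le N_{1+}\le12<n_{01}+m$. Some treated unit thus has $y_j(0)=0$. By (F1) with labels switched, it suffices to reject the compatible tables with $t=-1$. These are the 38 tables
$$(i,\ y,\ y+1,\ 21-i-2y),\qquad 0\le i\le5,\quad \max(0,4-i)\le y\le7.$$
For each, we sum $\prod_{a,b}\binom{N_{ab}}{x_{ab}}$ over the extreme treated counts with $\sum x_{ab}=10$, where $X=x_{11}+x_{10}$ and $C=N_{+1}-x_{11}-x_{01}$. The largest sum is $28028$, attained at $(5,1,2,14)$. The compatible table $(5,0,2,15)$ has $19448+6825+6188=32461$ extreme assignments. Hence $\max\mathcal C=-2$.

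**Example 2.** This is the case $\ell=80$ in the proof of Theorem 2(2). There $\psi(K)>0.05$, and all the bounds in Table A.1 are below $0.05$.

**Example 3.** Under $(0,n-10,0,10)$, the extreme assignments have $T\le1$ or $T\ge8$. The limit law of $T$ is Binomial$(10,0.45)$, so the $p$-value tends to $0.0506$. The table $(0,n-2,0,2)$ has $p_2=1$. Both tables are compatible.

At $t=n-9$, an extreme assignment has $T-2C/11\le1$ or $T-2C/11\ge7.1$. Since $0\le C\le T$, this implies $T\le1$ or $T\ge8$.

- If $N_{01}=0$, the limiting probability of this event is $0.0476$, $0.0438$, $0.0409$, $0.0391$ or $0.0381$, according as $\min(N_{11},N_{00})$ is $0$, $1$, $2$, $3$ or $4$.
- If $N_{01}=1$, it is at most $2(0.55)^7<0.031$.
- If $N_{01}\ge2$, it is zero.

All these tables are therefore rejected for large $n$.
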